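# The price of a short confidence interval for two communities selected from a single Bernoulli network

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that one network is used both to divide its $n$ nodes into two communities and to form a confidence interval for the difference between the mean connectivities within and between them. We ask how short the interval can be if the communities must come within regret $r$ of the best bisection, and the selection rule and the interval are designed together. We treat directed networks with independent Bernoulli edges, whose probabilities are arbitrary up to a known bound $\rho$. For large $n\rho$ and small attainable $r$, we find the minimax length up to constants.

When $\rho=1$, the length under selective coverage is $1/(nr)$, so no splitting scheme gives both the usual length $1/n$ and vanishing regret. Under marginal coverage the length is $1/(nr)$ until $r$ reaches order $n^{-1/3}$. It then drops from $n^{-2/3}$ to $1/n$ as $r$ changes by a constant factor. The drop is achieved by labeling a few nodes at random. For general $\rho$, the trade-off appears only when $n\rho\gg n^{1/2}$, and the drop only when $n\rho\gg n^{3/5}$. Coverage holds in finite samples, but our optimal selection rules take exponential time.

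## 1 Introduction

A network records the relationships among a set of nodes, and it is often summarized by grouping the nodes into communities. An analyst who has estimated two communities will want to know how strongly they are separated. When only one network is available, the edges that suggested the communities must also measure their separation, and the usual confidence interval can fail to cover.

Ancell, Witten and Kessler (2025), henceforth AWK, address this problem by splitting the network into a train network and a test network on the same nodes. They assume independent edges, but no structure on the edge means. For Poisson edges, or Gaussian edges with known variance, they obtain intervals of the usual order of length.

A Bernoulli edge admits no comparable independent split (Dharamshi et al., 2025). For such edges AWK use data fission (Leiner et al., 2025). Their interval covers a surrogate parameter, which equals the parameter of interest when the edge probabilities are constant on the selected blocks.

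Could a different split, or a different way of choosing communities, give short intervals for the parameter itself? Communities chosen without looking at the data would do so, and so the question requires a constraint on their quality. This paper therefore asks: **how much of the separation between the communities must be given up in order to measure it precisely?** We answer this up to constants, optimizing over all randomized selection rules and all intervals.

The closest work besides AWK is that of Auerbach, Auerbach and McKenzie (2026). They construct intervals that cover the densities between all large groups simultaneously, and prove rate optimality among simultaneous intervals that contain the observed density. Such intervals protect against every selection rule. They do not show what can be gained by choosing the rule. Chen and Lei (2018) split the nodes, but as AWK point out, this does not serve for parameters that involve the whole network. Zrnic and Jordan (2023) obtain valid intervals after differentially private selection; we use that idea in one of our procedures and supply a matching lower bound. Ma, Cai and Wei (2026) trade regret against interval length in bandits, where low regret limits the data collected. Here every edge is observed.

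The rest of the paper proceeds as follows. Section 2 formulates the problem and states the answer. Sections 3 and 4 give the two optimal procedures, and Section 5 gives the lower bounds. Section 6 contains a discussion. Proofs are in the Supplement.

## 2 The general problem

Let $A\in\{0,1\}^{n\times n}$ have independent entries $A_{ij}\sim\operatorname{Bernoulli}(M_{ij})$. As in the main text of AWK, the network is directed and self-loops are allowed. We assume only that
$$M\in\mathcal M:=[0,\rho]^{n\times n}$$
for a known $\rho\in(0,1]$. The choice $\rho=1$ is no restriction. We write $d:=n\rho$ for the resulting bound on the expected degrees. Throughout, $n$ is a multiple of four and $\alpha\in(0,1/2)$ is fixed.

A *selection* is a pair of disjoint nonempty communities $C_1,C_2\subset[n]$, with sizes $n_1\le n_2$. It is *complete* if $C_1\cup C_2=[n]$. We encode it by
$$z:=1_{C_1}-(n_1/n_2)1_{C_2},$$
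so that $z\in[-1,1]^n$ and $1^\top z=0$. The bisections form the set $\mathcal Z:=\{z\in\{\pm1\}^n:1^\top z=0\}$.

Let $B_{k\ell}$ be the average of $M_{ij}$ over $C_k\times C_\ell$. Our selected parameter is the contrast that AWK propose for judging whether two estimated communities are meaningful:
$$\theta(M,z):=\frac{B_{11}-B_{12}-B_{21}+B_{22}}2=\frac{z^\top Mz}{2n_1^2}.\tag{1}$$

A *procedure* maps $A$, together with independent randomization, to a selection $\hat z$ and an interval $\mathrm{CI}$. We assess it in three ways.

**Coverage.** The procedure has *marginal* coverage if $P_M(\theta(M,\hat z)\in\mathrm{CI})\ge1-\alpha$ for all $M\in\mathcal M$. It has *selective* coverage (Fithian, Sun and Taylor, 2014) if
$$P_M\big(\theta(M,\hat z)\in\mathrm{CI}\mid\hat z=z\big)\ge1-\alpha$$
for all $M\in\mathcal M$ and every $z$ of positive probability.

**Regret.** Its regret at $M$ is
$$R(M):=\frac{2}{\rho n^2}\,E_M\Big[\max_{z\in\mathcal Z}z^\top Mz-\hat z^\top M\hat z\Big].\tag{2}$$
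When $\hat z$ is a bisection, this is the expected shortfall in $\theta$, in units of $\rho$. Otherwise $\theta(M,\hat z)$ is discounted by $(2n_1/n)^2$, so that tiny communities are not rewarded.

**Length.** For a bisection fixed in advance, the usual interval has length of order $\sqrt\rho/n$. The *inflation* of the procedure is
$$L:=\frac n{\sqrt\rho}\sup_{M\in\mathcal M}E_M|\mathrm{CI}|.$$

Let $L_{\rm sel}(r)$ be the infimum of $L$ over procedures that make complete selections, have selective coverage, and satisfy $\sup_{\mathcal M}R\le r$. Define $L_{\rm mar}(r)$ likewise for marginal coverage. The following is our main result.

**Proposition 1 (The optimal trade-off).** *There are constants $c,d_0>0$ such that the following hold whenever $d\ge d_0$. These constants, and those implied by $\asymp$, depend only on $\alpha$.*

*(a) No selection rule has $\sup_{\mathcal M}R\le cd^{-1/2}$.*

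*(b) For $40d^{-1/2}\le r\le c$,*
$$L_{\rm sel}(r)\asymp1+\sqrt\rho/r.$$

*(c) Under marginal coverage,*
$$L_{\rm mar}(r)\asymp\begin{cases}1+\sqrt\rho/r,&40d^{-1/2}\le r\le cd^{-1/3},\\ 1,&44d^{-1/3}\le r\le c.\end{cases}$$

**Corollary 1.** *Fix $\Lambda\ge64/\sqrt\alpha$, and let $d\ge d_0$. Up to constants depending on $\alpha$ and $\Lambda$, the smallest worst-case regret of a complete procedure with inflation at most $\Lambda$ is as follows.*

| Degree bound | Marginal coverage | Selective coverage |
|---|---|---|
| $d\le n^{1/2}$ | $d^{-1/2}$ | $d^{-1/2}$ |
| $n^{1/2}\le d\le n^{3/5}$ | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| $d\ge n^{3/5}$ | $d^{-1/3}$ | $\sqrt{d/n}$ |

**Remark 1.** There is no such trade-off for Poisson edges with means in $\mathcal M$ and $d\ge1$. Thin the network into independent halves, as in AWK, and maximize $z^\top A^{(\rm tr)}z$ over $\mathcal Z$. For $0<\lambda\le1$, the log moment generating function of $z^\top(A^{(\rm tr)}-M/2)z$ at $\lambda$ is at most $\lambda^2nd/2$. Taking $\lambda=d^{-1/2}$ bounds the expected maximum of these variables by $2n\sqrt d$, so the regret is at most $8d^{-1/2}$. Given $A^{(\rm tr)}$, the estimator $2\theta(A^{(\rm te)},\hat z)$ is unbiased, with variance at most $8\rho/n^2$.

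## 3 Selective coverage: thinning the edges

Our first procedure sends each observed edge to one of two networks, as in Chen et al. (2021). It then selects with the exponential mechanism of McSherry and Talwar (2007).

**Algorithm 1 (Thinning with stable selection).** Given $r$, set $\beta:=12/(dr)$.

I. Draw $A^{(\rm tr)}_{ij}\mid A\sim\operatorname{Binomial}(A_{ij},1/2)$ independently, and set $A^{(\rm te)}:=A-A^{(\rm tr)}$.

II. Select $\hat z=z\in\mathcal Z$ with probability proportional to $\exp(\beta z^\top A^{(\rm tr)}z/2)$.

III. Report
$$2\theta(A^{(\rm te)},\hat z)\pm\Big(6+\frac{48\sqrt\rho}r\Big)\frac{\sqrt{\rho/\alpha}}n.$$

**Proposition 2.** *Suppose that $d\ge1$ and $r\ge40d^{-1/2}$. Then Algorithm 1 has selective coverage, and its regret is at most $r$ on $\mathcal M$.*

The two networks in Step I are dependent. However, the noise in the train network enters the test network multiplied by a factor of at most $\rho$. Step II limits how much of that noise the selection can fit.

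## 4 Marginal coverage: labeling anchors at random

Our second procedure learns the communities from the edges incident to a small set of *anchor* nodes. It then discards what it has learned about the anchors themselves. The estimate uses the entire network, with no bias correction.

**Algorithm 2 (Randomly labeled anchors).** Set $m:=\lceil nd^{-1/3}\rceil$.

I. Draw nodes $i_1,\dots,i_m,j_1,\dots,j_m$ independently and uniformly. Let $S$ consist of these nodes, padded with the smallest unused indices so that $|S|=2m$. Compute a bisection $\tilde z$ using only the rows and columns of $A$ indexed by $S$.

II. Set the entries of $\tilde z$ in $S$ to zero. Restore a zero sum by flipping the first few entries of the majority sign; at most $m$ flips are needed. Call the result $v$.

III. Pair the nodes of $S$ in increasing order. Label each pair $(+1,-1)$ or $(-1,+1)$ by an independent fair coin. Let $\xi$ contain these labels, with zeros outside $S$, and set $\hat z:=v+\xi$.

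IV. Report
$$\theta(A,\hat z)\pm\frac{32\sqrt{\rho/\alpha}}n.$$

Any community detection method may be used in Step I. To control the regret, we use the following one. For $y\in\{\pm1\}^m$, define
$$g(y):=\frac nm\sum_{k=1}^my_kA_{\cdot j_k},\qquad F(z,y):=z^\top g(y)-\frac nm\sum_{k=1}^m\big|(g(y)-Az)_{i_k}\big|.\tag{3}$$
The sampled columns provide a guess $g(y)$ for $Az$, and the sampled rows check that guess.

**Proposition 3.** *Suppose that $d\ge64$. Algorithm 2 has marginal coverage, whatever method is used in Step I. If $(\tilde z,\tilde y)$ maximizes $F$ over $\mathcal Z\times\{\pm1\}^m$, then its regret is at most $44d^{-1/3}$ on $\mathcal M$.*

**Remark 2.** Each anchor's edges have been used for selection, and so they carry a bias. Step III multiplies these biases by random signs, after which their total is no larger in order than the ordinary standard error. Mislabeling the anchors costs regret of order $m/n$, and learning from them alone costs $(m\rho)^{-1/2}$. Our choice of $m$ balances the two.

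## 5 Limits for all procedures

The lower bounds need only the smaller class $\mathcal M_0:=[\rho/4,3\rho/4]^{n\times n}$. For $\rho=1$, this class satisfies AWK's assumption that the edge probabilities are bounded away from zero and one.

**Proposition 4.** *There are constants $c,d_0>0$, depending only on $\alpha$, with the following property. Let $d\ge d_0$ and $0<r\le c$. Consider any procedure, complete or not, that has marginal coverage and regret at most $r$ on $\mathcal M_0$. Let $L$ be its inflation over $\mathcal M_0$.*

*(a) Necessarily $r>cd^{-1/2}$.*

*(b) We have $L\ge c$.*

*(c) If $r\le cd^{-1/3}$, then $L\ge c\sqrt\rho/r$.*

*(d) If the procedure is complete and has selective coverage on $\mathcal M_0$, then $L\ge c\sqrt\rho/r$.*

The proof of (c) finds the exponent $1/3$ without reference to Algorithm 2. A rule with regret $r$ must respond to weak signals. In doing so it picks up a correlation of order $n/r$ with the noise $A-M$, and unobservable variation in the $M_{ij}$ converts this correlation into interval length. The rule may try to cancel the correlation by mislabeling nodes. It can afford to mislabel only order $nr$ of them, which cancels at most order $n\sqrt{dr}$. The two quantities meet at $r\asymp d^{-1/3}$.

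Coverage conditional on a train network implies selective coverage. Part (d) therefore applies to every implementation of AWK's general strategy that targets (1).

**Corollary 2.** *Let $\rho=1$ and $n\ge d_0$. Generate $A^{(\rm tr)}$ from $A$ by any mechanism, and select a complete partition from it with regret at most $r\le c$ on $\mathcal M_0$. Suppose that an interval covers $\theta(M,\hat z)$ at level $1-\alpha$ given $(A^{(\rm tr)},\hat z)$, for all $M\in\mathcal M_0$. Then its worst-case expected length is at least $c/(nr)$.*

In this setting, intervals of length $O(1/n)$ are incompatible with vanishing regret. Some concession, such as AWK's change of parameter, is unavoidable. Another possible concession is to leave some nodes unassigned, and the next result shows that node splitting is then optimal.

**Corollary 3.** *If incomplete selections are allowed, then the minimax inflations under marginal and selective coverage both have the orders in Proposition 1(c).*

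Finally, the drop at $d^{-1/3}$ depends on the parameter. Consider $\eta(M,z):=z^\top M1/(n_1n)$, the difference between the communities' average expected out-degrees, divided by $n$.

**Proposition 5.** *The constants in Proposition 4 can be chosen so that the following holds for $d\ge d_0$ and $0<r\le c$. Suppose that a selection rule, complete or not, has regret (2) at most $r$ on $\mathcal M_0$. Then every interval with marginal coverage for $\eta(M,\hat z)$ on $\mathcal M_0$ has inflation at least $c\sqrt\rho/r$.*

## 6 Discussion

For Bernoulli networks with unstructured means, finding two well-separated communities and measuring their separation are competing goals once $d\gg\sqrt n$. Below that degree, Algorithm 1 attains the optimal order for both. Above degree $n^{3/5}$, the type of coverage matters as well. For $\rho=1$ and regret $44n^{-1/3}$, selective coverage of a complete partition requires intervals that are longer than marginal ones by a factor of order $n^{1/3}$.

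These are worst-case statements, and they do not preclude shorter intervals under a correctly specified block model. We have not optimized the constants, nor described the curve between $cd^{-1/3}$ and $44d^{-1/3}$. Our regret bounds rely on exponential-time rules, although the coverage of Algorithm 2 holds equally with a fast method in Step I. We have not treated undirected networks, more than two communities, or general contrasts of the $B_{k\ell}$.

---

## S1 Proofs of theoretical results

We write $W:=A-M$. The entrywise product is $\circ$, and $\langle X,Y\rangle:=\sum_{ij}X_{ij}Y_{ij}$.

### S1.1 Machinery for the upper bounds

Lemma 1 controls the noise uniformly over selections. Lemma 2 analyzes the criterion (3).

**Lemma 1.** *Let $M\in\mathcal M$, and let $X:=\Gamma\circ W$ for a nonrandom $\Gamma\in[-1,1]^{n\times n}$. Then*
$$E\max_{v\in[-1,1]^n}\|Xv\|_2^2\le25nd,$$
*and the same holds for $X^\top$. In particular, $E\max_{z\in[-1,1]^n}|z^\top Wz|\le5n\sqrt d$.*

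*Proof.* By convexity, it suffices to consider $v\in\{\pm1\}^n$. Let $D_i:=\sum_j|X_{ij}|$. Then $|(Xv)_i|\le D_i$, $ED_i\le2d$, and $\operatorname{Var}D_i\le d$.

Set $T_i(v):=(Xv)_i^2\,1\{D_i\le6d\}$. For $t\le6d$, Bernstein's inequality gives
$$P(|(Xv)_i|\ge t)\le2\exp\Big(-\frac{t^2}{2(d+t/3)}\Big)\le2e^{-t^2/(6d)}.$$
Since $T_i(v)\le(6d)^2$, it follows that $P(T_i(v)\ge u)\le2e^{-u/(6d)}$ for all $u>0$. Hence $Ee^{T_i(v)/(12d)}\le3$. The rows are independent, so Jensen's inequality gives
$$E\max_v\sum_iT_i(v)\le12d\log(2^n3^n)\le22nd.$$
When $D_i>6d$, we have $D_i\le\frac32(D_i-ED_i)$. These rows therefore contribute at most $\frac94nd$ in expectation. The argument for $X^\top$ is identical, and the last claim follows from Cauchy–Schwarz. ∎

Recovering a good cut from sampled nodes goes back at least to Goldreich, Goldwasser and Ron (1998). For maximum cuts in undirected graphs, Bender and Krauthgamer (2026) obtain the rate $m^{-1/2}$, also by symmetrization and contraction. We need a version for directed bisections.

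**Lemma 2.** *Fix $A$, and let $(\tilde z,\tilde y)$ maximize $F$ in (3). Taking the expectation over the sampled nodes,*
$$E\,\tilde z^\top A\tilde z\ge\max_{z\in\mathcal Z}z^\top Az-\frac{5n\|A\|_F}{\sqrt m}.$$

*Proof.* Since $z^\top g(y)\le z^\top Az+\|g(y)-Az\|_1$, we have $F(z,y)\le z^\top Az+\Xi$, where
$$\Xi:=\max_{z,y}\Big\{\|g(y)-Az\|_1-\frac nm\sum_k|(g(y)-Az)_{i_k}|\Big\}.$$
Let $\epsilon_k$ be independent random signs. The contraction inequality states that $E\sup_t\sum_k\epsilon_k\phi(t_k)\le E\sup_t\sum_k\epsilon_kt_k$ for 1-Lipschitz $\phi$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Conditioning on the $j_k$, symmetrizing, and applying this inequality gives
$$E\Xi\le\frac{2n}mE\max_{z,y}\sum_k\epsilon_k(g(y)-Az)_{i_k}.$$
Put $b_j:=\sum_k\epsilon_kA_{i_kj}$. The last maximum is at most $\frac nm\sum_k|b_{j_k}|+\|b\|_1$. This has expectation
$$2E\|b\|_1\le2\sqrt{nE\|b\|_2^2}=2\sqrt m\,\|A\|_F.$$
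Thus $E\Xi\le4n\|A\|_F/\sqrt m$.

Now let $z^*$ maximize $z^\top Az$ over $\mathcal Z$, and set $y^*_k:=z^*_{j_k}$. Then $Eg(y^*)=Az^*$ and $E\|g(y^*)-Az^*\|_2^2\le n\|A\|_F^2/m$. Consequently,
$$EF(z^*,y^*)=z^{*\top}Az^*-E\|g(y^*)-Az^*\|_1\ge z^{*\top}Az^*-\frac{n\|A\|_F}{\sqrt m}.$$
The result follows from $\tilde z^\top A\tilde z\ge F(z^*,y^*)-\Xi$. ∎

### S1.2 Proof of Proposition 2

*Regret.* Given $A^{(\rm tr)}$, the entropy $H$ of $\hat z$ is at most $n\log2$, and
$$\frac\beta2E[\hat z^\top A^{(\rm tr)}\hat z\mid A^{(\rm tr)}]+H=\log\sum_{z\in\mathcal Z}e^{\beta z^\top A^{(\rm tr)}z/2}\ge\frac\beta2\max_{z\in\mathcal Z}z^\top A^{(\rm tr)}z.$$
The train network has independent Bernoulli entries with mean matrix $M/2$. Applying Lemma 1 to it, we obtain
$$\max_{z\in\mathcal Z}z^\top Mz-E\,\hat z^\top M\hat z\le3n/\beta+10n\sqrt d.$$
Hence $R(M)\le6/(\beta d)+20/\sqrt d\le r$.

*Coverage.* Index the entries by $e=(i,j)$, in a fixed order. Put $p_e:=M_e/2$ and $\kappa_e:=p_e/(1-p_e)\le\rho$. Given $(A^{(\rm tr)},\hat z)$, the test entries are independent Bernoulli variables with means
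$$(1-A_e^{(\rm tr)})\kappa_e=p_e-\kappa_e(A_e^{(\rm tr)}-p_e).$$

Fix $z\in\mathcal Z$, write $z_e:=z_iz_j$, and condition on $\hat z=z$. Let $p'_e$ be the probability that $A_e^{(\rm tr)}=1$, given $\hat z=z$ and the earlier train entries.

Changing one train entry changes $P(\hat z=z\mid A^{(\rm tr)})$ by a factor in $[e^{-\beta},e^\beta]$. The same is true after averaging over the later entries, which are independent under the unconditional law. By Bayes' rule, $e^{-\beta}p_e\le p'_e\le e^\beta p_e$. Since $\beta\le1$, this gives $|p'_e-p_e|\le\beta\rho$.

Now decompose
$$\begin{aligned}\sum_ez_e(A_e^{(\rm te)}-p_e)={}&\sum_ez_e\big(A_e^{(\rm te)}-E[A_e^{(\rm te)}\mid A^{(\rm tr)}]\big)\\&-\sum_ez_e\kappa_e(A_e^{(\rm tr)}-p'_e)-\sum_ez_e\kappa_e(p'_e-p_e).\end{aligned}$$
Given $\hat z=z$, the first sum has second moment at most $\rho n^2$. The second is a sum of martingale differences, with second moment at most $\rho^2n^2/4$. The third is at most $\beta\rho^2n^2$ in absolute value.

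The error $2\theta(A^{(\rm te)},z)-\theta(M,z)$ is $4/n^2$ times the left-hand side. Its conditional root mean square is therefore at most
$$\frac{6\sqrt\rho}n+4\beta\rho^2=\Big(6+\frac{48\sqrt\rho}r\Big)\frac{\sqrt\rho}n.$$
Markov's inequality, applied to the squared error, completes the proof. ∎

### S1.3 Proof of Proposition 3

Since $d\ge64$ and $n/4$ is an integer, we have $m\le n/4$. Also $m\le2nd^{-1/3}$.

*Coverage.* Write
$$\hat z^\top W\hat z=v^\top Wv+\xi^\top W\xi+\xi^\top(W+W^\top)v.$$
Given $S$, the vector $v$ vanishes on $S$ and is independent of the entries of $W$ in $S^c\times S^c$. The first term thus has root mean square at most $(n-2m)\sqrt\rho$. Given $S$, the vector $\xi$ is independent of $(W,v)$. The second term thus has root mean square at most $2m\sqrt\rho$.

For the third term, put $b:=(W+W^\top)v$. Averaging over the coins and applying Lemma 1,
$$E(\xi^\top b)^2=E\sum_{\text{pairs }\{i,i'\}}(b_i-b_{i'})^2\le2E\|b\|_2^2\le200\rho n^2.$$
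The root mean square of $\hat z^\top W\hat z$ is therefore at most $16n\sqrt\rho$. That of $\theta(A,\hat z)-\theta(M,\hat z)$ is at most $32\sqrt\rho/n$, which gives marginal coverage.

*Regret.* We have $E\|A\|_F\le n\sqrt\rho$ and $E\max_zz^\top Az\ge\max_zz^\top Mz$. Lemmas 1 and 2 then give
$$\max_{z\in\mathcal Z}z^\top Mz-E\,\tilde z^\top M\tilde z\le5n^2\sqrt{\rho/m}+5n\sqrt d.$$
If $z\in[-1,1]^n$ sums to zero, subtracting $\rho/2$ from every entry of $M$ shows that $\|Mz\|_\infty$ and $\|M^\top z\|_\infty$ are at most $d/2$. Since $\|\hat z-\tilde z\|_1\le6m$,
$$|\hat z^\top M\hat z-\tilde z^\top M\tilde z|\le|(\hat z-\tilde z)^\top M\hat z|+|\tilde z^\top M(\hat z-\tilde z)|\le6md.$$
Therefore
$$R(M)\le\frac{12m}n+\frac{10}{\sqrt{m\rho}}+\frac{10}{\sqrt d}\le44d^{-1/3}.\qquad∎$$

### S1.4 Machinery for the lower bounds

Fix $\delta:=(1-2\alpha)/10$. For $M\in[3\rho/8,5\rho/8]^{n\times n}$, define the rescaled noise
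$$V_{ij}:=\frac{\rho\,(A_{ij}-M_{ij})}{M_{ij}(1-M_{ij})}.$$
Here $M_{ij}(1-M_{ij})\ge\rho/8$. Thus $EV_{ij}^2\le8\rho$, and Lemma 1 applies to $V/8$.

Lemma 3 converts correlation with $V$ into interval length. It rests on the fact that a mixture of Bernoulli distributions is Bernoulli, which also underlies the lower bound of Barber (2020) for binary regression. Lemma 4 shows that small regret forces such a correlation.

**Lemma 3.** *Let $G\in[-1,1]^{n\times n}$ be a function of $\hat z$. Let $\mathrm{CI}'$ have marginal coverage for $\langle G,M\rangle$ on $\mathcal M_0$. For every $M\in[3\rho/8,5\rho/8]^{n\times n}$ and every nonrandom $\Omega\in[-1,1]^{n\times n}$,*
$$P_M\Big(|\mathrm{CI}'|\ge\frac\rho{64}|\langle\Omega\circ G,V\rangle|-\frac{\rho n}{8\sqrt\delta}\Big)\ge1-2\alpha-\delta.$$
*If the coverage is selective, then $\Omega$ may be any function of $\hat z$ with values in $[-1,1]^{n\times n}$.*

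*Proof.* Draw independent random signs $\sigma_{ij}$ and independent $\tau_{ij}\sim\operatorname{Uniform}(0,1)$. Given these, draw $A$ with mean matrix $M+\rho\sigma/8$, and run the procedure. Marginally, $A$ has law $P_M$. Bayes' rule gives $E[\sigma_{ij}\mid A]=V_{ij}/8$.

For a nonrandom $\omega\in[0,1]^{n\times n}$, define
$$M^\omega_{ij}:=M_{ij}+\frac\rho8\sigma_{ij}1\{\tau_{ij}<\omega_{ij}\}.$$
Then $M^\omega\in\mathcal M_0$. Given $M^\omega$, the entries of $A$ are independent with mean matrix $M^\omega$. Hence
$$P(\langle G,M^\omega\rangle\in\mathrm{CI}')\ge1-\alpha.\tag{S1}$$
Under selective coverage, the same reasoning gives
$$P(\langle G,M^\omega\rangle\in\mathrm{CI}',\ \hat z=z)\ge(1-\alpha)P(\hat z=z)$$
for every $z$ and $\omega$. Choosing $\omega=\omega(z)$ and summing over $z$ shows that (S1) then also holds when $\omega$ is a function of $\hat z$.

Apply (S1) to the positive and negative parts of $\Omega$. With probability at least $1-2\alpha$, the interval contains both resulting targets. Their difference is
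$$\frac\rho8\sum_{ij}G_{ij}\,\sigma_{ij}\operatorname{sgn}(\Omega_{ij})\,1\{\tau_{ij}<|\Omega_{ij}|\}.$$
Given $(A,\hat z)$, the summands are independent. The difference has conditional mean $\rho\langle\Omega\circ G,V\rangle/64$ and conditional variance at most $\rho^2n^2/64$. Chebyshev's inequality completes the proof. ∎

We next construct a family of difficult networks. Let $N:=n/2$, and divide the nodes into sets $J$ and $I$ of size $N$. Fix $w\in\{\pm1\}^J$ with zero sum. For $a\in[-1/8,1/8]^I$, define
$$\frac{M_{ij}(a)}\rho:=\begin{cases}1/2+w_iw_j/8,&i,j\in J,\\ 1/2+a_iw_j,&i\in I,\ j\in J,\\ 1/2,&j\in I.\end{cases}$$
The nodes in $J$ form two clear communities, and each node $i\in I$ has a weak preference $a_i$ between them. If a selection $z$ has restrictions $x$ to $J$ and $y$ to $I$, then $1^\top z=0$ gives
$$z^\top M(a)z/\rho=(x^\top w)^2/8+(y^\top a)(x^\top w).\tag{S2}$$

Set $h:=8r/\delta$, and suppose that $h\le\delta/40$. Draw the $a_i$ independently from $\mathcal N(0,h^2)$ conditioned on $[-1/8,1/8]$, and call this density $\pi$. The truncation is at least 50 standard deviations from the mean, so
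$$Ea_i^2\le h^2,\qquad E|a_i|\ge3h/4,\qquad\pi(\pm1/8)\le1.\tag{S3}$$
Given $a$, draw $A$ with mean matrix $M(a)$.

From now on, $x$ and $y$ denote the restrictions of $\hat z$, and $s\in\{\pm1\}$ is the sign of $x^\top w$, with $s=1$ at zero. We write $\bar V$ for the $I\times J$ block of $V$, computed at $M(a)$.

The second half of the next proof is a fingerprinting argument of the kind used in differential privacy (Steinke and Ullman, 2017; Cai, Wang and Zhang, 2023).

**Lemma 4.** *Suppose that $\hat z$ has regret at most $r$ on $\mathcal M_0$, that $h\le\delta/40$, and that $n$ is sufficiently large in terms of $\delta$. With probability at least $1-3\delta$,*
$$s\,x^\top w\ge(1-2h)N\qquad\text{and}\qquad s\,y^\top\bar Vw\ge\frac N{8h}.\tag{S4}$$

*Proof.* We first show that the selection follows the signal. Put $t:=|x^\top w|/N\le1$. By (S2),
$$\Delta:=\frac{N^2}8+N\|a\|_1-\frac{\hat z^\top M(a)\hat z}\rho=\frac{N^2}8(1-t^2)+N\big(\|a\|_1-st\,y^\top a\big).$$
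Both terms on the right are nonnegative.

Consider the bisection that equals $w$ on $J$ and $\operatorname{sgn}(a)$ on $I$, except that the first few entries of the majority sign in $I$ are flipped to restore balance. The expected number of flips is at most $\sqrt N/2$. The signs of the $a_i$ are independent of their magnitudes, so each flip reduces (S2) by at most $2Nh$ in expectation. Comparing $\hat z$ with this bisection and using (2),
$$E\Delta\le2rN^2+hN^{3/2}.$$
Markov's inequality gives $P(\Delta>hN^2/4)\le\delta+4/\sqrt N$. By (S3) and Chebyshev's inequality, $P(\|a\|_1<Nh/2)\le16/N$. Outside these two events,
$$1-t\le1-t^2\le2h\qquad\text{and}\qquad s\,y^\top a\ge Nh/4.\tag{S5}$$

We now show that the selection must also follow the noise. Let $f_{a_i}$ be the probability mass function of the row $A_{iJ}$. Then
$$\zeta_i:=(\bar Vw)_i-\frac{a_i}{h^2}=\frac{\partial}{\partial a_i}\log\big\{\pi(a_i)f_{a_i}(A_{iJ})\big\}.$$
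For each possible row $b$, integration over $a_i$ gives
$$E[\zeta_i1\{A_{iJ}=b\}]=\pi(1/8)f_{1/8}(b)-\pi(-1/8)f_{-1/8}(b).$$
The rest of $A$ is independent of $(a_i,A_{iJ})$. Summing absolute values over $b$ and using (S3), we find that $E|E[\zeta_i\mid A]|\le2$. Also, $(\bar Vw)_i$ has mean zero given $a$, so $E\zeta_i^2\le8N+h^{-2}$.

Given $(A,\hat z)$, the $\zeta_i$ are independent with means $E[\zeta_i\mid A]$, and the coefficients $sy_i\in[-1,1]$ are fixed. It follows that
$$E|s\,y^\top\zeta|\le2N+\sqrt{N(8N+h^{-2})}\le5N+\sqrt N/h.$$
Hence $|s\,y^\top\zeta|\le N/(8h)$, except with probability at most $40h+8/\sqrt N$. Together with (S5), this gives
$$s\,y^\top\bar Vw=\frac{s\,y^\top a}{h^2}+s\,y^\top\zeta\ge\frac N{8h}.$$
The total failure probability is at most $\delta+40h+12/\sqrt N+16/N$. This is at most $3\delta$ for large $N$. ∎

### S1.5 Proof of Proposition 4

We take $c$ small enough and $d_0$ large enough for Lemma 4 to apply, recalling that $n\ge d$. We reduce $c$ further as needed.

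By (1), $\mathrm{CI}':=2n_1^2\,\mathrm{CI}$ is an interval for $\langle\hat z\hat z^\top,M\rangle$ with the same coverage as $\mathrm{CI}$. Since $n_1\le n/2$,
$$|\mathrm{CI}|\ge2|\mathrm{CI}'|/n^2.\tag{S6}$$

*Part (a).* On the event (S4), we have $\|\bar Vw\|_1\ge N/(8h)$. This event has probability at least $1/2$. On the other hand, $E\|\bar Vw\|_1\le N\sqrt{8\rho N}=2N\sqrt d$. Thus $h\ge1/(32\sqrt d)$, that is, $r\ge\delta/(256\sqrt d)$.

*Part (b).* Fix $u\in\mathcal Z$. For $k\in\{0,1\}$, let
$$M^{(k)}:=\rho\Big\{\frac1211^\top+\Big(\frac18+\frac{k\delta}{n\sqrt\rho}\Big)uu^\top\Big\}\in\mathcal M_0.$$
The Kullback–Leibler divergence of $\operatorname{Bernoulli}(p)$ from $\operatorname{Bernoulli}(q)$ is at most $(p-q)^2/\{q(1-q)\}$. The divergence of $P_{M^{(1)}}$ from $P_{M^{(0)}}$ is therefore at most $8\delta^2$. By Pinsker's inequality, their total variation distance is at most $2\delta$.

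Under $M^{(0)}$, the regret bound reads $E[n^2-(\hat z^\top u)^2]\le4rn^2$. So, with probability at least $1-2\alpha-2\delta-8r$ under $M^{(0)}$, we have $(\hat z^\top u)^2\ge n^2/2$ and $\mathrm{CI}'$ contains both $\hat z^\top M^{(0)}\hat z$ and $\hat z^\top M^{(1)}\hat z$. On this event $|\mathrm{CI}'|\ge\delta n\sqrt\rho/2$. For small $r$, (S6) yields $L\ge\delta(1-2\alpha)/2$.

*Parts (c) and (d).* Take $G:=\hat z\hat z^\top$. In each case we will find an $\Omega$ allowed by Lemma 3 such that
$$P\Big(|\langle\Omega\circ G,V\rangle|\ge\frac N{56h}\Big)\ge1-4\delta.\tag{S7}$$
To see that this suffices, apply Lemma 3 at each $M(a)$ and average over $a$. With probability at least $1-2\alpha-5\delta=(1-2\alpha)/2$,
$$|\mathrm{CI}'|\ge\frac{\rho N}{3584h}-\frac{\rho N}{4\sqrt\delta}\ge\frac{\rho N}{7168h},$$
provided that $h\le\sqrt\delta/1792$. Since $h=8r/\delta$ and every $M(a)$ lies in $\mathcal M_0$, (S6) then gives $L\ge c\sqrt\rho/r$.

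For (c), let $\Omega$ be the indicator of $I\times J$. Then
$$\langle\Omega\circ G,V\rangle=y^\top\bar Vx=s\,y^\top\bar Vw+y^\top\bar V(x-sw).$$
On the event (S4), the first term is at least $N/(8h)$, and
$$\|x-sw\|_2^2\le2N-2s\,x^\top w\le4hN.$$
By Lemma 1 and Markov's inequality, $\|\bar V^\top y\|_2\le40\sqrt{nd/\delta}$ with probability at least $1-\delta$. When both events hold,
$$|y^\top\bar V(x-sw)|\le120N\sqrt{dh/\delta}.$$
This is at most $N/(16h)$ if $dh^3\le\delta/1920^2$, which is ensured by $r\le cd^{-1/3}$. Thus (S7) holds.

For (d), we may let $\Omega$ depend on $\hat z$. If $\min_i|\hat z_i|\ge1/7$, set $\Omega_{ij}:=w_j/(7x_j)$ on $I\times J$ and zero elsewhere. Otherwise, set $\Omega:=0$.

On the event (S4), we have $s\,x^\top w\ge3N/4$. The nodes with $sw_j=-1$ contribute at most $N/2$ to this sum, so at least $N/4$ entries of $x$ are positive. Hence $n_1\ge n/8$. Because the selection is complete, $\min_i|\hat z_i|=n_1/n_2\ge1/7$. Therefore
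$$|\langle\Omega\circ G,V\rangle|=|y^\top\bar Vw|/7\ge N/(56h),$$
and (S7) holds. ∎

### S1.6 Proof of Proposition 5

Take $G:=\hat z1^\top$ and $\mathrm{CI}':=n_1n\,\mathrm{CI}$, so that (S6) still holds. Let $\Omega_{ij}:=w_j$ on $I\times J$ and zero elsewhere. This matrix is nonrandom, and $\langle\Omega\circ G,V\rangle=y^\top\bar Vw$. Lemma 4 gives (S7), and the argument following (S7) applies unchanged. ∎

### S1.7 Proofs of Proposition 1 and the corollaries

*Proposition 1.* Part (a) is Proposition 4(a), applied with the interval $\mathbb R$. Selective coverage implies marginal coverage. The upper bounds in (b) and (c) thus follow from Propositions 2 and 3, and the lower bounds follow from Proposition 4(b)–(d). ∎

*Corollary 1.* With $r=40\max(d^{-1/2},\sqrt\rho)$, Algorithm 1 has inflation below $64/\sqrt\alpha$. Algorithm 2 has inflation $64/\sqrt\alpha$ and regret at most $44d^{-1/3}$.

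Conversely, suppose that the inflation is at most $\Lambda$. Under selective coverage, Proposition 4(a) and (d) force regret at least a constant times $\max(d^{-1/2},\sqrt\rho)$. Under marginal coverage, Proposition 4(a) and (c) force regret at least a constant times $\max\{d^{-1/2},\min(\sqrt\rho,d^{-1/3})\}$. Substituting $\rho=d/n$ gives the table. ∎

*Corollary 2.* Averaging over $A^{(\rm tr)}$ given $\hat z$ yields selective coverage, so Proposition 4(d) applies. ∎

*Corollary 3.* Proposition 4(b) and (c) allow incomplete selections, and Algorithm 1 remains available. It remains to attain bounded inflation with selective coverage when $r\ge44d^{-1/3}$.

Run Algorithm 2 with criterion (3), and report the selection $v$ from Step II. Since $\|v-\tilde z\|_1\le4m$, the regret bound in Section S1.3 still holds. Here $n_1=n/2-m\ge n/4$. Given $(S,v)$, the estimator $\theta(A,v)$ is unbiased, with standard deviation at most $\sqrt\rho/n_1\le4\sqrt\rho/n$. Chebyshev's inequality gives the required interval. ∎
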